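# PAC Learning of Tractable Models with Context-Specific Separators in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a distribution on $n$ binary variables *$L$-separable* if every set of variables can be broken into independent pieces of at most half its size by conditioning on a decision tree with $L$ leaves. Thin junction trees have constant $L$. Polynomial $L$ also covers polynomial-size cutset networks and AND/OR trees, and junction trees of any width with polynomially many nonzero table entries.

We show that every $L$-separable distribution can be learned from i.i.d. samples, to $KL$ divergence $\varepsilon$, with time and sample complexity $\exp(\log^{O(1)}(nL/\varepsilon))$. The output has quasi-polynomial size and supports exact inference in time linear in its size. We assume nothing about positivity, strength of dependencies, or length of contexts. For fixed $L$, which still allows unbounded treewidth, we give a polynomial algorithm. For $L=n$, statistical query algorithms such as our general learner require complexity $n^{\Omega(\log n)}$.

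The main tool is a new local-to-global principle. If an arbitrary distribution agrees closely enough with an AND/OR tree on every polylogarithmic set of the tree's own branches, then the two approximately agree on every partial assignment.

## 1 Introduction

A learned probabilistic model is useful only if one can compute with it. This motivates structure learning algorithms whose output is both accurate and tractable. Chechetka and Guestrin [8] gave a polynomial one for junction trees of fixed treewidth with strong dependencies inside each clique. Their key lemma certifies the independence of large sets of variables by tests on small sets.

Treewidth is only one source of tractability. Inference by recursive conditioning [10, 12] can also exploit zeros in the tables and independencies that hold only in particular contexts [6]. Cutset networks [23] and related models are built on this fact. Their structure is usually learned heuristically, and the guarantee of Gogate, Webb and Domingos [16] restricts both the length of contexts and the strength of dependencies. We ask whether efficient inference by conditioning is, on its own, enough for learning. Up to quasi-polynomial overhead, it is.

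Long contexts are the obstacle. A context that excludes many rare events can mention a constant fraction of the variables and still have constant probability. Such contexts cannot be ignored or enumerated, and the lemma of [8] does not apply to them. We therefore run local tests on the *random choices of the model under construction*, rather than on the variables. Any context is a depth-three circuit in these choices, and Braverman's theorem [7] makes the local tests sufficient.

Our contributions are:

- A local-to-global lemma that makes no assumption on the data distribution (Lemma 6).
- A quasi-polynomial PAC learner for all $L$-separable distributions (Theorem 12). On any other distribution it either reports failure or still approximates the probability of every partial assignment.
- A polynomial PAC learner for each fixed $L$ (Theorem 15).

A standard parity argument shows that quasi-polynomial complexity is necessary for statistical query algorithms (Proposition 16).

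## 2 Models with context-specific separators

Let $P$ be a distribution on a set $V$ of $n\ge2$ binary variables. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the $\ell_1$ norm. A **context** is a conjunction of literals, that is, a partial assignment. Juxtaposition denotes conjunction, and a contradictory conjunction has probability zero. If $P(c)>0$, then $P^c$ is $P$ conditioned on $c$, and $P^c_U$ is its marginal on $U$.

If $P^c$ factors over two partitions of $V$, it factors over their common refinement. So there is a finest such partition, whose parts we call **$c$-blocks**. Variables assigned by $c$ are singleton blocks. Conditioning a product on a context gives a product, so *extending a context can only refine the blocks*.

**Definition 1.** *A decision tree **separates** $U\subseteq V$ if, for each leaf context $d$ with $P(d)>0$, every $d$-block contains at most $|U|/2$ variables of $U$. The distribution $P$ is **$L$-separable** if every $U$ with $|U|\ge2$ is separated by a decision tree with at most $L$ leaves.*

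This is a context-specific version of the balanced separators that characterize treewidth up to a constant factor [24]. If $P$ is $L$-separable, so is every $P^c$.

Our output models are the traces of recursive conditioning, also known as AND/OR trees.

**Definition 2.** *A **conditioning tree** with empty scope is a leaf. A conditioning tree with scope $U\neq\emptyset$ has one of two kinds of root:*

- *a **decision node** for some $x\in U$, with two **branches** labelled by the literals of $x$, which carry nonnegative weights summing to one and lead to trees with scope $U\setminus\{x\}$;*
- *a **product node**, whose children have scopes forming a partition of $U$ into at least two parts.*

*The **size** of the tree is its number of decision nodes.*

For a branch $e$, let $q_e$ be its weight and $c_e$ the conjunction of the literals on the path from the root through $e$. An assignment **takes** $e$ if it satisfies $c_e$. Each assignment takes one branch per variable, and its probability is the product of their weights. We identify a tree with this distribution. Marginals and most probable assignments can be computed in one bottom-up pass.

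**Proposition 3.** *The following distributions are $L$-separable.*

1. *A junction tree of treewidth $k$, with $L=2^{k+1}$. A junction tree of any width whose clique marginals each have at most $N$ nonzero entries, with $L=nN+1$.*
2. *A cutset network, meaning a decision tree with a tree-structured distribution at each of its $N$ leaves, with $L=4N$.*
3. *A conditioning tree of size $s$, with $L=s+1$.*
4. *A directed acyclic graph of $s\ge 2$ nodes obeying Definition 2, in which the assignments reaching each node form a subcube, with $L=n^{O(\log^2s)}$.*

*Proof.* Fix $U$. A junction tree has a clique $C$ whose removal leaves subtrees that each contain at most $|U|/2$ variables of $U\setminus C$. Query the variables of $C$, stopping at any context of probability zero. This proves (1). For (2), apply (1) below each leaf.

For (3) and (4), call a node *heavy* if its scope contains more than half of $U$. The heavy nodes reached by an assignment form a chain, ending at a heavy node $v$ with no heavy child. Given that $v$ is reached, its scope is independent of the other variables and has the distribution of $v$. Hence all blocks are small enough, after also fixing the variable of $v$ if $v$ is a decision node. In case (3), following the chain is a decision tree with at most $s$ queries in total.

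In case (4), the possible nodes $v$ partition the cube into at most $s$ subcubes. We identify the right one as in [13]. If $N\ge2$ subcubes remain, one has at most $\log N$ unassigned literals, and each of the others contradicts one of these. So some literal is contradicted by at least $N/(2\log s)$ subcubes. Query it. Along any path the queried literal is true only $O(\log^2s)$ times, which bounds the number of leaves. ∎

Even constant $L$ allows unbounded treewidth. Let a fair bit choose between two positive Markov chains on a $t\times t$ grid, with dependent neighbours, one snaking along the rows and one along the columns. Then $L=8$ suffices, but every Markov network for the distribution contains the grid.

Part (3) has a converse. Thus separability and conditioning tree size are equivalent up to a quasi-polynomial.

**Lemma 4.** *An $L$-separable distribution has a conditioning tree of size at most $n(2L)^{\lfloor\log n\rfloor}$.*

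*Proof.* We prove the bound $m(2L)^{\lfloor\log m\rfloor}$ for $P^c_U$, whenever $U$ is a union of $c$-blocks consisting of $m$ unassigned variables. The case $m=1$ is clear.

Otherwise, extend $c$ to an assignment $z$ of $V\setminus U$ with $P(z)>0$. Then $P^z_U=P^c_U$. Restrict a separating tree for $U$ to $z$, so that it queries only $U$, and weight its branches by conditional probabilities. Below a leaf $d$ of positive probability, put a product over the remaining $zd$-blocks and recurse. These blocks have at most $m/2$ variables each. Below other leaves put any fully factorized distribution. The size is at most $L+Lm(2L)^{\lfloor\log m\rfloor-1}\le m(2L)^{\lfloor\log m\rfloor}$. ∎

## 3 Structure learning

Fix an integer $K\ge1$ and a threshold $0<\tau\le1/(4n)$, both chosen in Section 4. For now, assume an oracle $\hat P$ with

$$|\hat P(f)-P(f)|\le\zeta:=\frac{\tau^2}{32n(K+1)}\quad\text{for every context } f. \tag{1}$$

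Let $\hat P(f\mid c)$ be $\hat P(cf)/\hat P(c)$, clipped to $[0,1]$. Then

$$|\hat P(f\mid c)-P^c(f)|\le\frac{4\zeta}{P(c)}\le\frac{\tau}{K+1}\quad\text{whenever } P(c)\ge\frac{\tau}{8n}. \tag{2}$$

### 3.1 Global accuracy from tests on the model's branches

**Definition 5.** *A **$K$-test** of a conditioning tree is a conjunction of the contexts $c_e$ of at most $K$ of its branches.*

A test can mention all the variables, but a tree of size $S$ has at most $(2S+1)^K$ tests. We use two published results.

- **Braverman [7].** There is a constant $a_0$ such that, for $K\ge\log^{a_0}(M/\eta)$, $M\ge2$ and $\eta\le1/2$, every depth-three AND/OR circuit of size $M$ accepts $K$-wise independent uniform bits and fully independent uniform bits with probabilities that differ by at most $\eta$.
- **Alon, Goldreich and Mansour [1].** If every nonempty parity of at most $K$ out of $M$ random bits has bias at most $\eta$, then their law is within total variation distance $M^K\eta$ of a $K$-wise independent uniform law.

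**Lemma 6.** *There is an absolute constant $a$ with the following property. Let $Q$ be a conditioning tree on $V$ with positive weights and size at most $S$, and let $P$ be any distribution on $V$. For $0<\gamma\le1/4$, put*

$$b=\lceil\log(8S/\gamma)\rceil,\qquad K=\lceil\log^a(S/\gamma)\rceil,\qquad\delta=\frac{\gamma}{4(5Sb)^K}.$$

*If $|P(f)-Q(f)|\le\delta$ for every $K$-test $f$ of $Q$, then $|P(c)-Q(c)|\le\gamma$ for every context $c$.*

*Proof.* **Coins.** Give each decision node $v$ a coin $\omega_v\in[0,1)$. If the first branch of $v$ has weight $q$, the coin selects that branch when $\omega_v<q$, and the other branch otherwise. Following the selected branches, and all children of product nodes, yields an assignment $x(\omega)$. For each $x$, the set $\{\omega:x(\omega)=x\}$ is a box of volume $Q(x)>0$.

Let $\nu$ be the law obtained by drawing $x\sim P$ and then drawing $\omega$ uniformly from the box of $x$. Under $\nu$, the assignment $x(\omega)$ has law $P$. The same construction with $x\sim Q$ gives the uniform law $\lambda$ on the coins.

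**Small sets of coins are nearly uniform.** Take $j\le K$ decision nodes. At each one, $x$ takes the first branch, takes the second branch, or does not reach the node. Given $x$, the law of the $j$ coins depends only on this pattern. The indicator of not reaching a node is one minus the indicators of its two branches. Expanding all patterns in this way gives $5^j$ terms in total, each plus or minus the indicator of a $K$-test. So the marginals of $\nu$ and $\lambda$ on these coins are within $5^j\delta$ in $\ell_1$.

Keep the first $b$ binary digits of every coin. Under $\nu$, every nonempty parity of at most $K$ digits has bias at most $5^K\delta$. By [1], the digits are within $(5Sb)^K\delta=\gamma/4$ of a $K$-wise independent uniform law.

**Contexts are shallow circuits.** The assignment $x(\omega)$ violates $c$ exactly when there is a branch $e$ whose literal contradicts $c$ and all branches on the path through $e$ are selected. Replace each coin in this condition by its $b$-digit truncation. The selection of a branch is then a function of $b$ bits, so it is a CNF with at most $2^b$ clauses. The whole condition becomes an OR of ANDs of ORs, of size polynomial in $S/\gamma$. For large enough $a$, the result of [7] applies with $\eta=\gamma/4$. The acceptance probabilities under $\nu$ and $\lambda$ therefore differ by at most $\gamma/2$.

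Truncation changes a selection only if the coin lies in one particular interval of length $2^{-b}$. This happens somewhere with probability at most $S2^{-b}$ under $\lambda$, and at most $S(2^{-b}+5\delta)$ under $\nu$. These bounds sum to at most $\gamma/2$. ∎

When $P$ also has a small conditioning tree, agreement on contexts gives a $KL$ bound. The two trees may have unrelated shapes. Let $\tilde Q$ be the **smoothing** of $Q$ that replaces each weight $q$ by $\gamma+(1-2\gamma)q$.

**Lemma 7.** *Let $P$ and $Q$ be conditioning trees on $V$ of size at most $S$. If $|P(c)-Q(c)|\le\gamma\le1/4$ for all contexts $c$, then $KL(P\|\tilde Q)\le12S\sqrt\gamma$.*

*Proof.* Pointwise, $\tilde P\ge(1-2\gamma)^nP$. Hence $KL(P\|\tilde P)\le4n\gamma$, and likewise for $Q$. The function $h=\ln(\tilde P/\tilde Q)$ is a linear combination of at most $4S$ indicators of contexts, with coefficients at most $\ln(1/\gamma)$ in absolute value. Also $\mathbb E_Qh=KL(Q\|\tilde Q)-KL(Q\|\tilde P)\le4n\gamma$. Since $n\le S$,

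$$KL(P\|\tilde Q)=KL(P\|\tilde P)+\mathbb E_Ph\le8n\gamma+4S\gamma\ln(1/\gamma)\le12S\sqrt\gamma.\qquad∎$$

It remains to find a tree that passes its own tests. Its size must be bounded independently of $K$ and $\tau$, since these are chosen as functions of the size.

### 3.2 Partitioning by violated tests

As in [8], we start from singletons and merge parts that are shown to be dependent. Fix a context $c$ with $P(c)\ge\tau/2$, and a collection of disjoint parts, each inside a $c$-block.

A **joint test** consists of a set $J$ of at most $K$ parts and a context $f_B$ on each $B\in J$. Its **discrepancy** is

$$\Big|P^c\Big(\bigwedge_{B\in J}f_B\Big)-\prod_{B\in J}P^c(f_B)\Big|.$$

By (2), substituting $\hat P(\cdot\mid c)$ estimates the discrepancy to within $\tau$. The test is **violated** if the estimate exceeds $3^{|J|}\tau$. An unviolated test has discrepancy at most $(3^{|J|}+1)\tau\le4^K\tau$.

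**Lemma 8.** *Consider a family of joint tests closed under dropping parts. A violated test with the fewest parts has at least two parts, and they all lie in one $c$-block.*

*Proof.* Let the test have $j$ parts. Tests with at most one part have estimate zero, so $j\ge2$. If the parts meet several blocks, divide them into two nonempty groups that are independent given $c$. The discrepancy is at most the sum of the discrepancies of the two groups, and neither group is violated. So the estimate is at most $2(3^{j-1}+1)\tau+\tau\le3^j\tau$, a contradiction. ∎

### 3.3 Searching for separators

We search for separating trees by the recursion of Ehrenfeucht and Haussler [13]: find a literal whose side can be solved with half as many leaves, and commit to it.

A difficulty arises because we need models of the parts *before* we can test their independence. The marginal on a tentative part can be complicated, since the variables that separate it may lie in other parts. We therefore let a recursive call condition on variables outside its scope. If this does not affect the tests of the resulting model, we discard the conditioning. If it does, we have found a dependency and send a *signal* asking for a merge.

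Put $\rho_0=\lceil\log L\rceil$. A call has a scope $U$ of unassigned variables, a context $c$, a bound $m\ge|U|$, and a budget $\rho$. A variable is **foreign** if it is unassigned and outside $U$. *Estimated weights* for $x$ are obtained by clipping $\hat P(x=1\mid c)$ to $[\tau,1-\tau]$ and taking the complement for $x=0$. The initial call is $\mathrm{Build}(V,\emptyset,n,\rho_0)$.

---

**Algorithm 1:** $\mathrm{Build}(U,c,m,\rho)$

1. If $U=\emptyset$ or $\hat P(c)<\tau$, return the uniform product on $U$. If $|U|=1$, return one decision node with estimated weights.
2. If a foreign literal $\ell$ has $\hat P(\ell\mid c)\ge1-\frac1{2n}$, return $\mathrm{Lift}(\ell,\mathrm{Build}(U,c\ell,m,\rho))$.
3. Partition $U$ into singletons. While every part has at most $m/2$ variables:
   - For each part $B$, compute $T_B=\mathrm{Build}(B,c,|B|,\rho_0)$. If one fails, return *fail*. If a signal $x$ arrives while working on $B$, merge $B$ with the part of $x$ and start the next iteration.
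   - Let $T$ be the product of the $T_B$. View each $K$-test of $T$ as a joint test, by grouping its branches by part.
   - If none is violated, return $T$. Otherwise merge the parts of a violated test with the fewest parts.
4. If $\rho>0$, compute $T=\mathrm{Build}(U\setminus\{x\},c\ell,m,\rho-1)$ for each literal $\ell$ of each unassigned variable $x$ in turn. At the first $T$ that is not *fail*:
   - If $x$ is foreign, return $\mathrm{Lift}(\ell,T)$.
   - Otherwise compute $T'=\mathrm{Build}(U\setminus\{x\},c\bar\ell,m,\rho)$. If it fails, return *fail*. If not, return a decision node for $x$ with estimated weights and subtrees $T,T'$.
5. Return *fail*.

**Subroutine** $\mathrm{Lift}(\ell,T)$, for a literal $\ell$ of a foreign variable $x$

- If $T$ is *fail*, return *fail*.
- If every $K$-test $f$ of $T$ satisfies $|\hat P(f\mid c)-\hat P(f\mid c\ell)|\le\tau$, return $T$.
- Otherwise **signal** $x$ to the deepest running call whose scope contains $x$, aborting all calls below that one.

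---

Signals are well defined. The initial scope is $V$, and an unassigned variable leaves the scope only in Step 3. So the recipient exists and is in Step 3, working on a part $B$ that contains the sender's scope but not $x$.

All conditional estimates satisfy (2). A call that makes one has $P(c)\ge\tau/2$. The literal in Step 2 has $P^c(\ell)\ge1-1/n$. A foreign literal in Step 4 has $P^c(\ell)\ge1/(4n)$, because Step 2 did not apply to its negation.

Define

$$D=(\rho_0+1)(\lfloor\log n\rfloor+1),\qquad S=(n+1)^{3D+2}.$$

**Proposition 9.** *For any $P$, the algorithm makes at most $S/n$ calls, and any tree it returns has size at most $S$.*

*Proof.* Call the recursion in Step 2 and the computation of $T'$ *continuations*. Call all other recursive calls *descents*. A call makes at most one continuation, which assigns a new variable, and at most $n^2+2n$ descents.

A descent decreases $(\lfloor\log m\rfloor,\rho)$ lexicographically, so at most $D$ descents are nested. Let $N_i$ be the largest number of calls when $i$ nested descents remain. Then $N_0\le n+1$ and

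$$N_i\le(n+1)\big(1+(n^2+2n)N_{i-1}\big)\le(n+1)^3N_{i-1}.$$

Each call creates at most $n$ decision nodes. ∎

**Lemma 10.** *If $P$ is $L$-separable, the initial call returns a tree.*

*Proof.* First, every part in Step 3 always lies inside a $c$-block. This holds initially, and Lemma 8 covers merges caused by violated tests. Suppose a call with scope $U'\subseteq B$ and context $c'$ signals $x$. By (2), $P^{c'}(f)\ne P^{c'\ell}(f)$ for some context $f$ on $U'$. So the $c'$-block of $x$ meets $B$. Since $c'$ extends $c$, the $c$-block of $x$ meets $B$ too, and the merge preserves the claim.

Say a call is *valid* if it returns in Step 1, or if there is a decision tree with at most $2^\rho$ leaves such that, at every leaf $d$ with $P(cd)>0$, each $cd$-block contains at most $m/2$ variables of $U$. We may assume this tree queries only unassigned variables. By separability, the initial call and all calls made in Step 3 are valid. Continuations of valid calls are valid, because blocks only get finer.

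We show by induction on the recursion that a valid call never returns *fail*, although it may be aborted. By the induction hypothesis it does not fail in Step 2 or Step 3. If it reaches Step 4, then some part, and hence some $c$-block, contains more than $m/2$ variables of $U$. So the witnessing tree has at least two leaves, and $\rho\ge1$.

One literal $\ell$ at its root leads to at most $2^{\rho-1}$ leaves. The call for $\ell$ in Step 4 is therefore valid, and the search stops at $\ell$ or earlier. The continuation that follows, if any, is valid and does not fail.

The initial call is valid and cannot be aborted, so it returns a tree. ∎

**Lemma 11.** *For any $P$, if the initial call returns a tree $Q$, then $|P(f)-Q(f)|\le S^24^K\tau$ for every $K$-test $f$ of $Q$.*

*Proof.* For a call with context $c$ that returns a tree $T$, let

$$E=\max_f|P(cf)-P(c)T(f)|,$$

where $f$ ranges over the $K$-tests of $T$. Estimated weights are within $2\tau$ of the true conditional probabilities. There are four cases.

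- *Step 1.* Either $U$ is empty, or $P(c)\le2\tau$, or $T$ is a single decision node. So $E\le2\tau$.
- *Product.* No joint test is violated, and $T(f)=\prod_BT_B(f_B)$. So $E\le4^K\tau+\sum_BE_B$.
- *Decision.* A nonempty satisfiable test is a literal of $x$ together with a $K$-test of the corresponding subtree. So $E\le2\tau+\max E_{\rm child}$.
- *Lift.* By (2), $|P^c(f)-P^{c\ell}(f)|\le2\tau$. So $E\le2\tau+E_{\rm child}/P^c(\ell)$.

Along a chain of nested calls there are at most $n$ lifts from Step 2 and at most $D$ from Step 4. Together they amplify an error by at most $(1-1/n)^{-n}(4n)^D\le4(4n)^D\le S$. There are at most $S$ calls, and each contributes at most $4^K\tau$ before amplification. ∎

## 4 Sample complexity

We now replace the oracle by empirical frequencies.

**Theorem 12.** *There is an algorithm that, given $L\ge1$, $\varepsilon,\beta\in(0,1/2]$ and i.i.d. samples from a distribution $P$ on $n$ binary variables, uses*

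$$\exp\big(\log^{O(1)}(nL/\varepsilon)\big)\cdot\log(1/\beta)$$

*samples and arithmetic operations. It returns either* fail *or a conditioning tree $\tilde Q$ of size $n^{O(\log(2L)\log n)}$. With probability at least $1-\beta$:*

1. *For arbitrary $P$, a returned tree satisfies $|P(c)-\tilde Q(c)|\le\varepsilon$ for every context $c$.*
2. *If $P$ is $L$-separable, a tree is returned and $KL(P\|\tilde Q)\le\varepsilon$.*

*Proof.* The bound $S$ depends only on $n$ and $L$. Put $\gamma=(\varepsilon/12S)^2$, take $K$ and $\delta$ from Lemma 6, and put $\tau=\delta/(S^24^K)$. There are $3^n$ satisfiable contexts. By Hoeffding's inequality and a union bound, $O((n+\log(1/\beta))/\zeta^2)$ samples ensure (1) with probability $1-\beta$. Run Algorithm 1 and smooth its output $Q$.

The weights of $Q$ are positive. By Proposition 9 and Lemma 11, it satisfies the hypotheses of Lemma 6. So $Q$ agrees with $P$ on all contexts to within $\gamma$. Smoothing changes any probability by at most $2n\gamma$, which proves the first claim.

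If $P$ is $L$-separable, Lemma 10 shows that a tree is returned. By Lemma 4, $P$ has a conditioning tree of size at most $n2^D\le S$. Lemma 7 then gives the second claim.

The cost is polynomial in $S^K$ and $1/\zeta$, times $\log(1/\beta)$. The quantities $\log S$, $K$ and $\log(1/\zeta)$ are all polylogarithmic in $nL/\varepsilon$. ∎

In particular, every model in Proposition 3 is learnable in time quasi-polynomial in its size and $1/\varepsilon$.

## 5 Polynomial time for fixed $L$

For fixed $L$ we can certify independence without first learning the parts. This removes the backtracking. In this section, constants hidden by $O(\cdot)$ depend on $L$.

The argument must reconcile different leaves that cut the variables in different ways. For a bipartition indexed by $i$, let $\Phi_iG$ be the product of the marginals of $G$ on its two sides. These are the recombination operators of population genetics [15]. They commute with each other and with marginalization.

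**Lemma 13.** *Let $G$ be a distribution and let $p_1,\dots,p_N\ge0$. If $\|\sum_ip_i(G-\Phi_iG)\|\le\eta$, then $p_i\|G-\Phi_iG\|\le(9N)^N\eta$ for every $i$.*

*Proof.* We prove the bound $(9N)^h\eta$ by induction on the number $h$ of bipartitions with two nonempty sides. The other terms vanish, so we discard them. The case $h=0$ is clear. Let $C=(9N)^{h-1}$.

The hypothesis passes to the marginal on either side of bipartition $i$, where at most $h-1$ bipartitions are nontrivial. Hence, for all $i,j$,

$$p_j\|\Phi_iG-\Phi_j\Phi_iG\|\le2C\eta.$$

Choose $j$ with the largest $p_j$. Using this inequality in both orders gives $p_i\|\Phi_iG-\Phi_jG\|\le4C\eta$. The hypothesis now yields $(\sum_ip_i)\|G-\Phi_jG\|\le(1+4NC)\eta$. Therefore $p_i\|G-\Phi_iG\|\le(1+4NC+4C)\eta\le9NC\eta$. ∎

**Lemma 14.** *Let $P$ be $L$-separable, let $V$ be the disjoint union of $A$ and $B$, and let $R=P_A\otimes P_B$. Then*

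$$\|P-R\|\le n^{O(1)}\max_{|Y|\le12L}\|P_Y-R_Y\|.$$

*Proof.* Let $|Y|=m>12L$, and let $\eta$ be the largest value of $\|P_Z-R_Z\|$ over $|Z|\le3m/4$. It suffices to show $\|P_Y-R_Y\|=O(\eta)$ and iterate $O(\log n)$ times.

Let $W$ be the set of variables queried by a separating tree for $Y$. Then $|W|<L$. Put $Y'=Y\setminus W$. For each assignment $w$ of $W$ with $P(w)>0$, group the $w$-blocks so as to divide $Y'$ into two conditionally independent sets of size at most $2m/3$. Let $\Phi_w$ be the corresponding operator.

Write $w=(u,v)$, with $u$ on $A$ and $v$ on $B$. Put $G_u=P^u_{Y'\cap A}$ and $H_v=P^v_{Y'\cap B}$, so that $R^w_{Y'}=G_u\otimes H_v$. Each side $Z$ of the bipartition has $|Z\cup W|\le3m/4$, and hence $P(w)\|P^w_Z-R^w_Z\|\le2\eta$. It follows that

$$P(w)\,\|P^w_{Y'}-\Phi_wG_u\otimes\Phi_wH_v\|\le4\eta. \tag{3}$$

Marginalize (3) to $A$ and sum over $v$. Since $\sum_vP(uv)P^{uv}_{Y'\cap A}=P(u)G_u$, we obtain

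$$\Big\|\sum_vP(uv)\,(G_u-\Phi_{uv}G_u)\Big\|=O(\eta).$$

Lemma 13 gives $P(w)\|G_u-\Phi_wG_u\|=O(\eta)$. The same holds for $H_v$. With (3), this yields $P(w)\|P^w_{Y'}-R^w_{Y'}\|=O(\eta)$. Sum over $w$ and use $\|P_W-R_W\|\le\eta$. ∎

**Theorem 15.** *For every fixed $L$, an $L$-separable distribution on $n$ binary variables can be learned to $KL$ divergence $\varepsilon$, with probability $1-\beta$, using time and samples polynomial in $n$, $1/\varepsilon$ and $\log(1/\beta)$. The output is a conditioning tree of size polynomial in $n$.*

*Proof.* Take $K=12L$ and a small $\tau$, and let $\hat P$ be an empirical distribution satisfying (1).

**Partitions.** For a context $c$ with $\hat P(c)\ge\tau$, start from the singletons of $V$. Merge by Lemma 8, using all joint tests with at most $K$ literals in total, until none is violated. Call the result $\Pi(c)$. Its parts lie inside $c$-blocks. Every marginal of $P^c$ on at most $K$ variables factors over $\Pi(c)$ up to $O(\tau)$.

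Apply Lemma 14 to $P^c$, with each part in turn as $A$, and add the errors. For some $\xi=n^{O(1)}\tau$, the distribution $P^c$ is within $\xi$ of the product of its marginals on $\Pi(c)$.

**Construction.** Start with $(U,c)=(V,\emptyset)$. If $|U|=1$, use its empirical conditional distribution. Otherwise search for a set $W$ of fewer than $L$ unassigned variables with this property: for each assignment $w$ with $\hat P(cw)\ge\tau$, every part of $\Pi(cw)$ contains at most half of $U$. Separability guarantees that one exists.

Let $z$ be the most frequent assignment of $W\setminus U$ given $c$. For small $\tau$, we have $P(cz)\ge2^{-L}P(c)$. Build a complete decision tree on $W\cap U$ that reproduces its empirical distribution given $cz$. Below a leaf $u$, put the uniform product if $\hat P(czu)<\tau$. Otherwise put the product of the recursive results for $(U\cap A,czu)$, where $A$ ranges over the parts of $\Pi(czu)$ that meet $U\setminus W$.

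The recursion has depth at most $\log n$, and the total size of the scopes grows by a factor of at most $2^L$ per level. So the number of calls and the size of the tree are $n^{O(1)}$.

**The cost of fixing $z$.** Let $g(U,c)$ be the $\ell_1$ distance from the measure $P(c)P^c$ to the nearest product $F\otimes G$. Here $F$ is a nonnegative measure on $U$ and $G$ is a distribution on $V\setminus U$.

Extending $c$ cannot increase $g$, since we can restrict the product too. Also

$$g(U\cap A,c)\le g(U,c)+2g(A,c).$$

To see this, take the best product $F\otimes G$ for $A$. The factor $F$ is within $g(A,c)$ of $P(c)P^c_A$, which is within $g(U,c)$ of a product across $A\cap U$ and $A\setminus U$.

Each part $A$ of $\Pi(c)$ has $g(A,c)\le\xi$, so every call has $g(U,c)\le2\xi\log n$. For the best product for $U$, the measures $P(c)P^c_U$ and $P(cz)P^{cz}_U$ are within $g(U,c)$ of $F$ and $G(z)F$ respectively. Comparing them and their total masses gives

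$$P(cz)\,\|P^{cz}_U-P^c_U\|\le4g(U,c).$$

**Total error.** For a call returning $T$, let $E=P(c)\|P^c_U-T\|$. Apart from fixing $z$, its own errors come from weights, pruned leaves and products, and total $O(\tau+\xi)$. Thus

$$E\le2^L\sum E_{\rm child}+O(\tau+\xi\log n).$$

The output $Q$ therefore has $\|P-Q\|\le n^{O(1)}\tau$. By Lemma 4, $P$ also has a tree of size $n^{O(1)}$. Take $\tau=\varepsilon^2/n^{O(1)}$, smooth $Q$, and apply Lemma 7. ∎

## 6 Limits on efficiency

Algorithm 1 accesses $P$ only through approximate expectations, so it is a statistical query algorithm. The parity argument of [5] rules out polynomial dependence on $L$ for all such algorithms.

**Proposition 16.** *Let $1\le k<n$. Suppose an algorithm makes $q$ queries for expectations of $[-1,1]$-valued functions, each with tolerance $\zeta$. If it learns every $2^k$-separable distribution to total variation distance below $1/4$ with probability at least $1/2$, then $q/\zeta^2+1\ge\frac12\binom n{k+1}$.*

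*Proof.* For $|J|=k+1$, let $P_J$ be uniform on the assignments with even parity on $J$. Querying $k$ variables of $J$ makes all variables independent, so $P_J$ is $2^k$-separable.

Answer each query $\phi$ by its uniform expectation. This is legal for $P_J$ unless the Fourier coefficient $\hat\phi(J)$ exceeds $\zeta$ in absolute value. By Parseval's identity, each query rules out at most $1/\zeta^2$ sets $J$. Distinct $P_J$ are at total variation distance $1/2$, so the output is accurate for at most one remaining set. Average over $J$ and the algorithm's randomness. ∎

For $k=\lfloor\log n\rfloor$ the bound is $n^{\Omega(\log n)}$.

Some restriction on sharing, as in Proposition 3(4), is also needed unless noisy parity can be learned in quasi-polynomial time. Noisy parity examples are generated by a decision diagram of linear size [18].

## 7 Relation to prior work and conclusions

| Model class | Access | Further conditions | Time | Reference |
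|---|---|---|---|---|
| trees | samples | none | polynomial | [3] |
| fixed treewidth | mutual information oracle | strong connectivity | polynomial | [22] |
| fixed treewidth | independence oracle | faithfulness | polynomial | [19] |
| fixed treewidth | samples | strong connectivity | polynomial | [8] |
| feature trees | samples | fixed feature length, bounded dependency strength | polynomial | [16] |
| decision trees of depth $d$ | conditional samples | uniform leaves | $\mathrm{poly}(n)(d/\varepsilon)^{O(d)}$ | [4] |
| mixtures of $N$ products | samples | none | $(n/\varepsilon)^{O(N^3)}$ | [14] |
| $L$-separable, fixed $L$ | samples | none | polynomial | Theorem 15 |
| $L$-separable | samples | none | quasi-polynomial | Theorem 12 |

The closest works are [8] and [16]. The first introduced local certification of independence, and it also checks its tests lazily. The second learns by recursive conditioning and decomposition, as we do.

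Decision trees with uniform leaves can be learned from ordinary samples when the distribution is monotone [4]. They are also mixtures of subcubes, which Chen and Moitra [9] learn in time $n^{O(\log N)}$ for a constant number $N$ of components and constant accuracy. Structure learners for cutset networks and arithmetic circuits use greedy or score-based search [21, 23, 26]. The recent guarantees of Leland and Choi [20] concern circuits whose structure is given.

Several ingredients come from elsewhere. Step 4 of Algorithm 1 follows [13]. The coins in Lemma 6 are a randomized form of Rosenblatt's transformation [25]. Braverman's theorem extends Bazzi's result for depth two [2]. Matching moments in order to fool a class of functions is central to testable learning [17], where the reference distribution is fixed in advance. Here it is built together with its tests. Lemma 7 uses the symmetrized divergence identity for exponential families, as in [11].

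We have shown that every distribution on binary variables with a small conditioning tree can be learned from samples, as a conditioning tree, with quasi-polynomial overhead. The general result has three limitations. Its exponent is not tight, and its sample size and output size are quasi-polynomial as well. The $KL$ guarantee assumes that $P$ is separable. Unlike [8], it does not return a junction tree of the original width. Reaching time $n^{O(\log L)}$ with polynomially many samples remains open.
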